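# On the Existence of Convex Lyapunov Functions for Stochastic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sánchez-López and Cerquides proved that a locally bounded stochastic process converges if its expected directions resemble the gradient of a convex function with bounded Hessian. They asked how to tell from the directions alone whether such a function exists. We give necessary and sufficient conditions. For a nonlinear, possibly set-valued, field in any dimension, the only obstructions to a smooth convex Lyapunov function are certain compact convex sets, which we call *sustained*. For confining fields, the largest set sustained over the optimum gives the exact worst-case limiting error of copies of the algorithm that average their iterates over an arbitrary network. Hence convergence is uniform over networks if, and only if, a convex Lyapunov function exists. With no growth assumption, we also prove that the classical error bound of stochastic gradient descent holds on all networks with constant $L$ if, and only if, a convex function with $L$-Lipschitz gradient certifies it.

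**Keywords:** stochastic process; convex Lyapunov function; converse theorem; resemblance; decentralized stochastic approximation

## 1. Introduction

Convergence proofs for stochastic algorithms usually begin by guessing a Lyapunov function. Bottou [1] uses the squared distance to the optimum, and Sunehag et al. [2] use the cost itself. Sánchez-López and Cerquides [3] describe both arguments geometrically: the expected directions of the process must form acute angles with $\nabla\phi$, for a convex function $\phi$ with bounded Hessian. They close by asking for conditions on these directions that guarantee or exclude the existence of $\phi$, and for the divergent instances that a converse would produce.

Converse Lyapunov theory does not answer these questions. Global asymptotic stability yields a smooth Lyapunov function, even for differential inclusions [4]. Vidyasagar [5] obtains a bounded Hessian from exponential stability and regularity of the field. Neither construction gives convexity. Stable linear inclusions do have convex Lyapunov functions [6], but stable nonlinear fields need not. Jongeneel and Schwan [7] observe that a flow with a convex Lyapunov function never points radially outward. This necessary condition is the closest earlier result, and to our knowledge no necessary and sufficient one was available.

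The convergence of a single process cannot characterize convexity, as Section 4.5 shows. Convexity matters when several copies of an algorithm average their iterates, as in gossip and federated methods. The compatibility of convexity with diffusive coupling is classical [8], while general results on decentralized algorithms assume instead that the network mixes well [9,10]. We prove that convexity is *necessary* for guarantees that do not depend on the network.

There are three main results. Theorem 1 characterizes the fields that have a convex Lyapunov function. Theorem 2 shows that the obstruction found there measures the worst-case error of averaging networks exactly. Theorem 3 and its corollary characterize the full class of functions used in [3], including the Hessian bound.

Some ingredients are borrowed. Summing countably many partial Lyapunov functions goes back to Conley [11], and building a convex function by removing extreme elements is in the spirit of Afriat's theorem [12]. Theorem 3 uses the interpolation theorem of Taylor, Hendrickx and Glineur [13]. Its step of spreading and then averaging is related to the three-point transport plans of Bołbotowski and Bouchitté [14]. Appendix B glues functions by smooth maxima, as in Azagra [15].

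Section 2 states the results and Section 3 introduces sustained sets. Section 4 contains the proofs and solves the examples.

## 2. Main Results. Direction Fields and Networks

The target point is placed at $0\in\mathbb R^k$, and $B_r$ is the closed ball of radius $r\ge0$ around it.

### 2.1. Direction Fields and Objective of the Work

**Definition 1.** *A direction field assigns a non-empty set $F(x)\subset\mathbb R^k$ to every $x\in\mathbb R^k$, so that $0\in F(0)$ and $\{(x,v)\mid x\in D,\ v\in F(x)\}$ is compact for every compact $D$.*

A continuous vector field vanishing at $0$ is an example. As in [3], updates move along $-v$. For a $C^1$ function $\phi$ write

$$\partial_F\phi(x)=\min_{v\in F(x)}\nabla\phi(x)\cdot v .$$

This quantity is superadditive in $\phi$. As a function of $x$ it is locally bounded and lower semicontinuous. In particular, if it is positive on a compact set, it has a positive minimum there.

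**Definition 2.** *A convex potential of $F$ is a convex $C^1$ function with $\phi(0)=0<\phi(x)$ for $x\ne0$, such that*

$$(\forall\delta>0)\qquad \inf_{\|x\|\ge\delta}\partial_F\phi(x)>0. \tag{1}$$

This is the resemblance condition of [3]. Indeed, let $Z_{t+1}=Z_t-\gamma_tX_t$ be a process with $\mathbb E_t\|X_t\|^2$ bounded by a continuous function of $Z_t$, where $\mathbb E_t$ is the conditional expectation given the past. Its expected direction set $EDS_Z(x,T)$ consists of the values of $\mathbb E_t[X_t]$ on $\{Z_t=x\}$ for $t\ge T$. Let $F_{Z,T}$ be the direction field whose graph is the closure of

$$\{(x,v)\mid v\in EDS_Z(x,T)\cup\{x\}\}.$$

The added direction $x$ is harmless, since convexity gives $\nabla\phi(x)\cdot x\ge\phi(x)$. Thus, for a convex $C^1$ function with unique minimum $\phi(0)=0$, the process $Z$ resembles $\nabla\phi$ from $T$ on exactly when $\phi$ is a convex potential of $F_{Z,T}$.

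Our objective is to decide whether a convex potential exists. Here are two cases, both solved in Section 4.4.

**Example 1.** *The Rosenbrock function $(1-x)^2+b(y-x^2)^2$, with $b>0$, has its minimum at $(1,1)$ [16]. It is not convex. For $b>4$ the squared distance to $(1,1)$ is not a potential of its gradient either, as the point $(0,1/2)$ shows.*

**Example 2.** *For $F(x,y)=(x-xy,\,y)$, the flow of $-F$ is globally asymptotically stable [17]. It passes the necessary test of [7], as noted there.*

### 2.2. Networks

**Definition 3.** *A network directed by $F$ is a finite family of processes $Z^1,\dots,Z^N$, called workers, with deterministic initial points and*

$$Z^i_{t+1}=\sum_{j=1}^N W_t^{ij}\,(Z^j_t-\gamma^j_tX^j_t),\qquad \mathbb E_t[X^j_t]\in F(Z^j_t). \tag{2}$$

*Here $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ for a common filtration, and the rates $\gamma_t^j\ge0$ are deterministic. The vectors $X_t^j$ are square integrable, the matrix $W_t$ is doubly stochastic, and both are $\mathcal F_{t+1}$-measurable.*

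No connectivity is assumed. The case $N=1$ is a single process.

We call $F$ *confining* if there are $A,c,R>0$ such that, for all $x$ and $v\in F(x)$,

$$\|v\|^2\le A(1+\|x\|^2),\qquad\text{and}\qquad x\cdot v\ge c\|x\|^2\ \text{ if }\|x\|\ge R. \tag{3}$$

Bounded gradients with weight decay satisfy (3). For a confining field, fix these constants and a learning rate $\gamma_t>0$ with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.

**Definition 4.** *A network is standard if its matrices are deterministic and every worker has $\gamma^j_t=\gamma_t$, $Z^j_0\in B_R$ and $\mathbb E_t\|X^j_t\|^2\le A(1+\|Z^j_t\|^2)$.*

### 2.3. Main Results

The results use the $r$-*sustained* sets of Section 3.1. Informally, these are compact convex sets containing $B_r$, such that every face beyond $B_r$ has a point that some update fails to move inward. Define

$$\rho(r)=\sup\{\|x\|\mid x\text{ belongs to an }r\text{-sustained set}\}\in[r,\infty].$$

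**Theorem 1.** *For every direction field $F$ the following are equivalent.*

- (a) *$F$ has a $C^\infty$ convex potential.*
- (b) *Some convex $C^1$ function with unique minimum at $0$ has $\partial_F\phi>0$ outside $0$.*
- (c) *$\rho(0)=0$, and $\rho(r)<\infty$ for every $r$.*

**Theorem 2.** *Let $F$ be confining. There is a largest $0$-sustained set $K_0$, and the distance from any worker of any standard network to $K_0$ tends to zero almost surely. Moreover,*

$$\lim_{t\to\infty}\ \sup\ \mathbb E\|Z^i_t\|^2=\rho(0)^2, \tag{4}$$

*where the supremum runs over all standard networks and all their workers. The limit is zero if, and only if, $F$ has a convex potential. In that case there is a $C^\infty$ one with bounded Hessian and $\|x\|^2\le C(1+\phi(x))$ for some $C$.*

So, for a confining field and the noise bound of Definition 4, the single condition $\rho(0)=0$ provides every hypothesis of the main theorem of [3]. The next result needs no confinement.

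**Theorem 3.** *Let $F$ be a direction field, $\ell:\mathbb R^k\to[0,\infty)$ a Borel function and $L>0$. The following are equivalent.*

- (a) *Some convex $\phi$ with $L$-Lipschitz gradient and $\min\phi=\phi(0)=0$ satisfies $\partial_F\phi\ge\ell$.*
- (b) *For every network directed by $F$ and every horizon $T$,*

$$\sum_i\sum_{t<T}\gamma^i_t\,\mathbb E\,\ell(Z^i_t)\ \le\ \frac L2\sum_i\Big(\|Z^i_0\|^2+\sum_{t<T}(\gamma^i_t)^2\,\mathbb E\|X^i_t\|^2\Big). \tag{5}$$

*If the first inequality in (3) holds, it suffices to require (b) for networks whose workers share one constant learning rate.*

For the gradient of a convex cost, with $\ell$ the excess cost and $N=L=1$, inequality (5) is the usual bound for stochastic gradient descent [18]. Theorem 3 says that whenever a bound of this form holds on all networks, it has the usual proof, with no loss in the constant.

**Corollary 1.** *$F$ has a $C^\infty$ convex potential with bounded Hessian if, and only if, for every $\delta>0$ there is $L_\delta$ such that all networks satisfy (5) with $L=L_\delta$ and $\ell=\mathbf 1_{\{\|x\|\ge\delta\}}$.*

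## 3. Convex Sets and Direction Fields. Sustained Sets

For a compact convex set $K$ write $h_K(p)=\max_{x\in K}p\cdot x$. Fix a $C^\infty$ function $\theta$ that vanishes on $(-\infty,0]$, with $0<\theta''\le1$ on $(0,\infty)$ and $\theta''=1$ on $[1,\infty)$.

### 3.1. Sustained Sets

**Definition 5.** *A compact convex set $K\supset B_r$ is $r$-sustained if, for every $p$ with $h_K(p)>r\|p\|$, there are $x\in K$ and $v\in F(x)$ such that*

$$p\cdot x=h_K(p),\qquad p\cdot v\le0. \tag{6}$$

The ball $B_r$ is always $r$-sustained. If $-\lambda x\in F(x)$ for some $\lambda\ge0$, the segment $[0,x]$ is $0$-sustained. This is the obstruction of [7].

Sustained sets obey a maximum principle.

**Lemma 1.** *Let $K$ be $r$-sustained and let $\phi$ be convex and $C^1$, with $\max_K\phi>\max_{B_r}\phi$. Then $\partial_F\phi(y)\le0$ at some maximizer $y$ of $\phi$ on $K$.*

**Proof.** Let $x$ be a maximizer and $p=\nabla\phi(x)$. First-order optimality gives $p\cdot x=h_K(p)$. For $z\in B_r$ we have $p\cdot(z-x)\le\phi(z)-\phi(x)<0$, so $h_K(p)>r\|p\|$. Hence there are $y\in K$ and $v\in F(y)$ with $p\cdot y=p\cdot x$ and $p\cdot v\le0$. Now

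$$\phi(x)\ge\phi(y)\ge\phi(x)+p\cdot(y-x)=\phi(x).$$

Thus $y$ is a maximizer, and the tangent plane at $x$ also touches the graph of $\phi$ at $y$. Therefore $\nabla\phi(y)=p$. □

Averaging can also rebuild a $0$-sustained set after a step of any length.

**Lemma 2.** *If $K$ is $0$-sustained and $\gamma>0$, then $K\subset\operatorname{conv}\{x-\gamma v\mid x\in K,\ v\in F(x)\}$.*

**Proof.** The set on the right is compact and convex, so it suffices to compare support functions. If $h_K(p)>0$, the pair in (6) gives $p\cdot(x-\gamma v)\ge h_K(p)$. If $h_K(p)=0$, take $x=v=0$. □

### 3.2. The Largest Sustained Set

The next proposition is the central step. It identifies the smallest possible zero set of a convex Lyapunov function with the largest sustained set.

**Proposition 1.** *Let $D\supset B_r$ be compact and convex. There is a convex $C^\infty$ function $\psi\ge0$ on $\mathbb R^k$ such that $K=D\cap\{\psi=0\}$ is $r$-sustained and $\partial_F\psi>0$ on $D\setminus K$. The set $K$ contains every $r$-sustained subset of $D$.*

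**Proof.** Let $\mathcal L$ be the family of convex $C^\infty$ functions $\psi\ge0$ that vanish on $B_r$ and have $\partial_F\psi>0$ on $D\cap\{\psi>0\}$. It contains the zero function. Every member has $\partial_F\psi\ge0$ on $D$, because its gradient vanishes on its zero set.

By the Lindelöf property there are $\psi_n\in\mathcal L$ with

$$\bigcup_n\{\psi_n>0\}=\bigcup_{\psi\in\mathcal L}\{\psi>0\}.$$

Choose $c_n>0$ with $c_n\|\psi_n\|_{C^n(B_n)}\le2^{-n}$ and put $\psi=\sum c_n\psi_n$. Then $\psi\in\mathcal L$, and every member of $\mathcal L$ vanishes on the compact convex set $K=D\cap\{\psi=0\}$.

Suppose that $K$ is not $r$-sustained. Then there is a unit vector $p$ with $h_K(p)>r$ whose face $E=\{x\in K\mid p\cdot x=h_K(p)\}$ lies in the open set

$$U=\{x\mid p\cdot v>0\text{ for all }v\in F(x)\}.$$

By compactness there is $s\in(r,h_K(p))$ with $K\cap\{p\cdot x\ge s\}\subset U$. Define

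$$g(x)=\theta(p\cdot x-s),\qquad Q=(D\cap\{p\cdot x\ge s\})\setminus U.$$

The function $g$ is convex and vanishes on $B_r$. The set $Q$ is compact and disjoint from $K$, so $\partial_F\psi$ is bounded below by a positive constant on $Q$. Hence $\partial_F(\psi+\epsilon g)>0$ on $Q$ for small $\epsilon>0$. On $D\setminus Q$ we have $\partial_Fg\ge0$, with strict inequality where $g>0$.

It follows that $\psi+\epsilon g\in\mathcal L$. This function is positive on $E\subset K$, a contradiction. So $K$ is $r$-sustained.

Finally, Lemma 1 shows that $\psi$ vanishes on every $r$-sustained subset of $D$. □

## 4. Proof of Main Results. Solution of the Examples

### 4.1. Existence of Convex Potentials

**Proof of Theorem 1.** Clearly (a) implies (b).

Assume (b). By Lemma 1, every $r$-sustained set lies in $\{\phi\le\max_{B_r}\phi\}$. This set is bounded, since a convex function with a unique minimum is coercive. For $r=0$ it is $\{0\}$. This proves (c).

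Assume (c). Put $r_0=0$ and $r_{n+1}=\rho(r_n)+1$, so that $r_1=1$ and $r_n\uparrow\infty$. Let $\psi_n$ be given by Proposition 1 with $r=r_n$ and $D=B_{r_{n+2}}$. It vanishes on $B_{r_n}$ and has $\partial_F\psi_n\ge0$ on $B_{r_{n+2}}$. The inequality is strict on the compact shell

$$S_n=\{r_{n+1}\le\|x\|\le r_{n+2}\},$$

because $r_{n+1}>\rho(r_n)$. Choose $c_0,c_1,\ldots>0$ successively, so large that

$$\partial_F\Big(\sum_{m\le n}c_m\psi_m\Big)\ge1\quad\text{on }S_n.$$

The sum $\phi=\sum_m c_m\psi_m$ is locally finite, hence convex and $C^\infty$. On $S_n$ the terms with $m>n$ have $\partial_F\psi_m\ge0$. Therefore $\partial_F\phi\ge1$ for $\|x\|\ge1$.

On $B_1$ every term has $\partial_F\psi_m\ge0$. Since $\rho(0)=0$, both $\psi_0$ and $\partial_F\psi_0$ are positive on $B_1\setminus\{0\}$. So $\phi$ is a convex potential. □

### 4.2. The Worst-Case Error of a Network

**Proof of Theorem 2.** *Step 1: a function vanishing on $K_0$.* Lemma 1 applied to $\|x\|^2$ gives $\rho(r)\le\max(r,R)$. Take $\psi$ from Proposition 1 with $r=0$ and $D=B_{2R}$. Its zero set in $D$ is the largest $0$-sustained set $K_0\subset B_R$.

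Let $\chi(x)=\theta(\|x\|-R)$. Its Hessian lies between $0$ and the identity, and is positive definite outside $B_R$. By (3),

$$\partial_F\chi(x)\ge c\|x\|\,\theta'(\|x\|-R).$$

Let $\zeta\ge0$ be a smooth cutoff, equal to $1$ on $B_{2R}$ and to $0$ outside $B_{3R}$. Put $\phi=\zeta\psi+\Lambda\chi$. Take $\Lambda$ so large that $\nabla^2\phi$ is positive definite and $\partial_F\phi>0$ on $\{2R\le\|x\|\le3R\}$.

Then $\phi\ge0$ is convex and $C^\infty$, with bounded Hessian and zero set $K_0$. It satisfies $\partial_F\phi>0$ outside $K_0$ and $\|x\|^2\le C(1+\phi)$. The ratio $\partial_F\phi/\phi$ has lower limit at least $2c$ at infinity. Hence for every $\epsilon>0$ there are $a_\epsilon,C_\epsilon>0$ such that, on all of $\mathbb R^k$,

$$\partial_F\phi\ge a_\epsilon(\phi-\epsilon),\qquad \|x\|^2\le\rho(0)^2+\epsilon+C_\epsilon\phi(x). \tag{7}$$

If $\rho(0)=0$, this $\phi$ is the potential announced in the theorem. If $\rho(0)>0$, Theorem 1 excludes every convex potential.

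*Step 2: upper bound.* Convexity, Taylor's inequality and the noise bound give

$$\mathbb E_t\,\phi(Z^i_{t+1})\le\sum_jW^{ij}_t\Big[\phi(Z^j_t)-\gamma_t\,\partial_F\phi(Z^j_t)+C'\gamma_t^2\big(1+\phi(Z^j_t)\big)\Big], \tag{8}$$

with $C'$ independent of the network. Let $m_t$ be the supremum of $\mathbb E\phi(Z^i_t)$ over standard networks and workers. It is finite by induction. Since $\gamma_t\to0$, (7) and (8) give, for large $t$,

$$m_{t+1}\le(1-a_\epsilon\gamma_t/2)\,m_t+2a_\epsilon\epsilon\gamma_t.$$

As $\sum\gamma_t=\infty$, we get $\limsup m_t\le4\epsilon$. Thus $m_t\to0$, and (7) bounds the upper limit in (4) by $\rho(0)^2$.

For a fixed network, sum (8) over $i$ and apply Theorem A1 of Appendix A. It follows that $\sum_i\phi(Z^i_t)$ converges almost surely. By Fatou's lemma the limit is zero, so every worker approaches $K_0$.

*Step 3: lower bound.* We claim that for every $T$ and every $z\in K_0$, some noise-free standard network has a worker at $z$ at time $T$. For $T=0$ one worker suffices.

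Assume the claim for $T$. By Lemma 2 and Carathéodory's theorem, $z$ is a convex combination

$$z=\sum_{m=0}^k\lambda_m(x_m-\gamma_Tv_m),\qquad x_m\in K_0,\quad v_m\in F(x_m).$$

Run side by side $k+1$ networks that bring workers to $x_0,\dots,x_k$ at time $T$. In round $T$ these workers use the directions $v_m$ and mix through the symmetric doubly stochastic matrix $(\lambda_{m+m'\bmod(k+1)})_{m,m'}$. Worker $m=0$ arrives at $z$. In all unspecified updates, use any direction of $F$ and do not mix. The noise bound holds by (3).

This proves the claim. Taking $\|z\|=\rho(0)$ shows that the supremum in (4) is at least $\rho(0)^2$ at every time. □

### 4.3. Reinterpretation of the Classical Error Bound

**Proof of Theorem 3.** Assume (a). A doubly stochastic matrix cannot increase the sum of $\phi$ over the workers. So Taylor's inequality gives

$$\sum_i\mathbb E\phi(Z^i_{t+1})\le\sum_i\mathbb E\Big[\phi(Z^i_t)-\gamma^i_t\,\ell(Z^i_t)+\frac L2(\gamma^i_t)^2\|X^i_t\|^2\Big].$$

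Sum over $t$ and use $0\le\phi\le\frac L2\|x\|^2$ to obtain (5).

Now assume that (a) fails. We construct a network violating (5). If $\ell(0)>0$, one worker resting at $0$ does so. Assume then that $\ell(0)=0$.

*Step 1: reduction to finitely many points.* Let $\mathcal C$ be the set of convex functions with $L$-Lipschitz gradient, $\phi(0)=0$ and $\nabla\phi(0)=0$. By the Arzelà–Ascoli theorem it is compact in $C^1_{\rm loc}$. Each condition $\nabla\phi(x)\cdot v\ge\ell(x)$ is closed, so finitely many of them are already incompatible. Thus there are distinct non-zero points $x_1,\dots,x_n$ and non-empty finite sets $V_i\subset F(x_i)$ with

$$\epsilon:=\min_{\phi\in\mathcal C}\ \max_{i,\ v\in V_i}\big(\ell(x_i)-\nabla\phi(x_i)\cdot v\big)>0.$$

Put $x_0=g_0=0$ and $f_0=0$. By Theorem A2, $\epsilon$ is the attained minimum of $s$ over the variables $s,f_i,g_i$ ($i\ge1$), subject to

$$\ell(x_i)-g_i\cdot v\le s\qquad(i\ge1,\ v\in V_i),$$

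$$f_j-f_i+g_j\cdot(x_i-x_j)+\frac1{2L}\|g_i-g_j\|^2\le0\qquad(0\le i\ne j\le n).$$

This program is convex. It is strictly feasible, as the values and gradients of $\frac L4\|x\|^2$ show. So there are Lagrange multipliers $a_{iv}\ge0$ and $w_{ij}\ge0$ for the two families of constraints.

At an optimum put $u_{ij}=(g_i-g_j)/L$, and write $a_i=\sum_va_{iv}$. Sums over $j$ below include $j=0$ and omit $j=i$. Stationarity in $f_i$ and $g_i$ gives, for $i\ge1$,

$$\sum_jw_{ij}=\sum_jw_{ji}, \tag{9}$$

$$-\sum_{v}a_{iv}v+\sum_jw_{ij}u_{ij}+\sum_jw_{ji}(x_j-u_{ji}-x_i)=0. \tag{10}$$

Summing (9) shows that it also holds for $i=0$.

The terms in $s$ and $f$ cancel from the Lagrangian. What remains is the constant $\sum a_i\ell(x_i)$, a linear form in $g$, and the quadratic form $\frac L2\sum w_{ij}\|u_{ij}\|^2$. At a stationary point the linear part equals $-2$ times the quadratic part. Since the value of the Lagrangian is $\epsilon$,

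$$\sum_ia_i\ell(x_i)>\frac L2\sum_{i,j}w_{ij}\|u_{ij}\|^2. \tag{11}$$

From now on we use only (9)–(11), and regard the $u_{ij}$ as free vectors.

*Step 2: integer multipliers.* Add a small $\delta>0$ to every $a_{iv}$ and $w_{ij}$. Then move them by less than $\delta/2$ to rational values satisfying (9). This is possible because (9) defines a rational subspace.

The $i$-th equation in (10) acquires an error $e_i=O(\delta)$. Remove it by replacing $u_{i0}$, which occurs in no other equation, with $u_{i0}-e_i/w_{i0}$. Since $w_{i0}\ge\delta/2$, both sides of (11) change by $O(\delta)$. So (11) survives for small $\delta$. After clearing denominators, we may assume that all $a_{iv}$ and $w_{ij}$ are positive integers.

*Step 3: the network.* Let $M$ be a large integer. For $i\ge1$, group $i$ consists of $Ma_i$ workers at $x_i$ with learning rate $1/M$. Of these, $Ma_{iv}$ have expected direction $v$. We also place a reserve of $Tw_{0i}$ workers at $-u_{0i}$, with learning rate $0$.

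Fix one $v_i\in V_i$. In each round, the workers of group $i$ with direction $v\ne v_i$ move by $-v/M$, without noise. For the other $Ma_{iv_i}$ workers, form a list of as many displacements. It contains $w_{ij}$ marked copies of $-u_{ij}$ for each $j$. Its remaining entries are equal to each other, and are chosen so that the list sums to $-a_{iv_i}v_i$. These entries are $O(1/M)$.

Deal the list to the workers by a fresh uniform random permutation. Each worker then has mean displacement $-v_i/M$, as (2) requires.

The mixing step is as follows.

- A value of group $i$ with marked displacement $-u_{ij}$ is sent to group $j$, or is retired if $j=0$.
- Group $i$ receives $w_{0i}$ unused reserve values $-u_{0i}$. The retired values fill the vacated reserve positions.
- Each group replaces its values by their mean.

By (9), the first two operations form a permutation of the values. The whole step is therefore doubly stochastic. The deviations from $x_i$ of the values averaged in group $i$ add up to the left side of (10). Hence group $i$ is again exactly at $x_i$, and the round can be repeated $T$ times.

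The left side of (5) equals $T\sum_ia_i\ell(x_i)$. In each round there are $O(M)$ unmarked displacements, each of size $O(1/M)$. So the right side is

$$\frac L2\Big(M\sum_ia_i\|x_i\|^2+T\sum_{i,j}w_{ij}\|u_{ij}\|^2+T\cdot O(1/M)\Big), \tag{12}$$

where the terms with $i=0$ come from the initial positions of the reserve. By (11), inequality (5) fails if first $M$ and then $T$ is large enough.

*Step 4: a common learning rate.* Suppose that $\|v\|^2\le A(1+\|x\|^2)$ for $v\in F(x)$. Give every worker the rate $1/M$, and take $T=\tau M$ with $\tau$ an integer.

Replace each reserve worker by $J$ workers resting at $0$ with direction $0$. In the round when the value $-u_{0i}$ is needed, deal them at random one displacement $-u_{0i}$ and $J-1$ displacements $u_{0i}/(J-1)$. This multiplies the reserve's contribution to (12) by $J/(J-1)$.

The leftover and retired values then follow arbitrary directions of $F$, without noise. By Gronwall's inequality they stay in a ball whose radius depends on $\tau$ but not on $M$. There are $O(JT)$ of them, and each adds $O_\tau(T/M^2)$ to (12). Their total contribution is bounded independently of $M$.

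Divide both sides of (5) by $T$. By (11), it fails if $J$ and $\tau$, and then $M$, are large enough. □

**Proof of Corollary 1.** Given a convex potential with Lipschitz gradient, divide it by the infimum in (1) and apply Theorem 3.

Conversely, Theorem 3 gives a function $\phi_n$ for each $\delta=1/n$. The sum $\sum_{n\ge1}2^{-n}\phi_n/L_{1/n}$ is convex, has $1$-Lipschitz gradient and satisfies (1). Its gradient vanishes only at $0$, so it is a convex potential. Lemma A1 in Appendix B provides a $C^\infty$ one with bounded Hessian. □

### 4.4. Solution of Examples 1 and 2

Theorem 1 can prove existence without a candidate function.

**Proposition 2.** *For every $b>0$, the gradient of the Rosenbrock function has a $C^\infty$ convex potential on $\mathbb R^2$, with minimum at $(1,1)$.*

**Proof.** We translate Definition 5 so that balls are centered at $z^*=(1,1)$. Half the gradient is

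$$F=(x-1-2xu,\ u),\qquad u=b(y-x^2).$$

Let $K$ be $r$-sustained, with bounding box $[x_-,x_+]\times[y_-,y_+]$. Condition (6) in the four coordinate directions says:

1. If $x_+>1+r$, some $(x_+,y)\in K$ has $2x_+u\ge x_+-1$.
2. If $x_-<1-r$, some $(x_-,y)\in K$ has $-2x_-u\ge1-x_-$.
3. If $y_+>1+r$, some $(x,y_+)\in K$ has $y_+\le x^2$.
4. If $y_-<1-r$, some $(x,y_-)\in K$ has $y_-\ge x^2$.

Let $m=\max(x_+,-x_-)\ge1+r$. Item 3 gives $y_+\le m^2$. If $m>1+r$, item 1 or 2 gives a point with $|x|=m$ and $u>0$, that is, with $y>m^2$. Hence $m=1+r$. Item 4 gives $y_-\ge\min(0,1-r)$. Thus $\rho(r)<\infty$.

Now let $r=0$, so that $K\subset[-1,1]\times[0,1]$. If $x_-=1$, item 4 forces $K=\{z^*\}$. Otherwise item 2 gives $q=(x_-,y_q)\in K$ with $x_-u(q)<0$. If $x_->0$, then $y_-\le y_q<x_-^2$, which contradicts item 4.

So $x_-<0$ and $y_q>x_-^2$. Put $\mu=1+x_-\in[0,1)$ and $p=(-\mu,1)$. Then $p\cdot(q-z^*)=y_q-x_-^2>0$. Every maximizer $(x,y)$ of $p$ on $K$ therefore has $y>1-\mu(1-x)$, which gives

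$$y-x^2>(1-x)(x-x_-)\ge0.$$

Also $1+2\mu x\ge1+2\mu(\mu-1)\ge\frac12$. Hence at every maximizer

$$p\cdot F=\mu(1-x)+u(1+2\mu x)>0,$$

contradicting (6). Thus $\rho(0)=0$, and Theorem 1 applies. □

**Proposition 3.** *The field of Example 2 has no convex potential.*

**Proof.** At every point $z=(s,2)$ we have $F(z)=(0,4)-z$. Let $K=\operatorname{conv}(B_4\cup\{z\})$. If $h_K(p)>4\|p\|$, the maximum is attained at $z$, and $p\cdot F(z)<0$. So $K$ is $4$-sustained. Since $s$ is arbitrary, $\rho(4)=\infty$. □

### 4.5. The Number of Workers Cannot Be Bounded

The next result, proved in Appendix C, shows that the obstruction may first appear at any network size $n\ge3$. It also shows that no test on a bounded number of points can replace sustained sets, even in the plane.

**Proposition 4.** *For every $n\ge3$ there is a $C^\infty$ vector field $F$ on $\mathbb R^2$, equal to the identity near $0$ and outside $B_2$, with these properties.*

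- *Every standard network with fewer than $n$ workers converges to $0$ almost surely.*
- *Some noise-free standard network with $n$ workers stays on the unit circle forever. In particular, $F$ has no convex potential.*
- *For any $n-1$ non-zero points, some smooth convex $\phi$ with unique minimum at $0$ has $\nabla\phi\cdot F>0$ at all of them.*

## 5. Conclusions

The existence question raised in [3] has an exact answer. A convex potential exists unless a non-trivial set is sustained over the optimum, or arbitrarily large sets are sustained over a fixed ball. For confining fields the Hessian bound comes at no cost. In general, a convex potential with bounded Hessian exists exactly when the network bounds of Corollary 1 hold. The converse asked for in [3] thus holds for networks of processes, although Proposition 4 shows that it fails for a single process.

Two refinements remain open. In Theorem 2 the extremal network depends on the horizon, and we have not determined when $\rho(0)>0$ forces one fixed finite network to fail. In Theorem 3 the mixing matrices may depend on the noise, and we do not know whether deterministic matrices give the same constant.

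## Appendix A. Cited Theorems

**Theorem A1** (Robbins and Siegmund [19]). *Let $U_t,\beta_t,\epsilon_t,\zeta_t$ be non-negative adapted random variables with $\mathbb E_tU_{t+1}\le(1+\beta_t)U_t+\epsilon_t-\zeta_t$. If $\sum\beta_t$ and $\sum\epsilon_t$ are finite almost surely, then almost surely $U_t$ has a finite limit and $\sum\zeta_t<\infty$.*

**Theorem A2** (Corollary 1 in [13]). *Given finitely many triples $(x_i,g_i,f_i)$, there is a convex function on $\mathbb R^k$ with $L$-Lipschitz gradient, values $f_i$ and gradients $g_i$ at the points $x_i$ if, and only if, for all $i,j$,*

$$f_i\ge f_j+g_j\cdot(x_i-x_j)+\frac1{2L}\|g_i-g_j\|^2.$$

## Appendix B. Smoothing a Convex Potential

**Lemma A1.** *If $F$ has a convex potential $\phi$ with $1$-Lipschitz gradient, it has a $C^\infty$ convex potential with bounded Hessian.*

**Proof.** Fix $s>0$. For $n\ge1$ put

$$s_n=4^ns,\qquad w_n=2^{-n}s_n/4,\qquad U_n=\{s_n/2\le\phi\le2s_n\}.$$

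The sets $U_n$ are compact and avoid $0$. Let $\phi_n$ be a mollification of $\phi$, so that $0\preceq\nabla^2\phi_n\preceq I$. Define

$$f_0=0,\qquad f_n=(1-2^{-n})\phi_n-\sum_{m=1}^n2^{-m}s_m,\qquad \Delta_n=f_n-f_{n-1}.$$

Choose each $\phi_n$ so close to $\phi$ in $C^1(U_n\cup U_{n+1})$ that $\partial_F\phi_n\ge\frac12\partial_F\phi$ on that set, and so that on each $U_n$

$$|\Delta_n-2^{-n}(\phi-s_n)|<w_n,\qquad\|\nabla\Delta_n\|\le3\cdot2^{-n}\sqrt{s_n}.$$

The last bound is possible because $\|\nabla\phi\|^2\le2\phi\le4s_n$ on $U_n$.

Let $\sigma$ be convex and $C^\infty$, with $\sigma(y)=0$ for $y\le-1$ and $\sigma(y)=y$ for $y\ge1$. Set $\psi_s=0$ on $\{\phi\le2s\}$, and

$$\psi_s=f_{n-1}+w_n\,\sigma(\Delta_n/w_n)\quad\text{on }U_n.$$

This expression equals $f_{n-1}$ near the inner boundary of $U_n$ and $f_n$ near the outer one. So $\psi_s$ is $C^\infty$. On $U_n$,

$$\nabla^2\psi_s=(1-\sigma')\nabla^2f_{n-1}+\sigma'\nabla^2f_n+\frac{\sigma''}{w_n}\nabla\Delta_n\nabla\Delta_n^\intercal .$$

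This matrix is positive semidefinite, with norm at most $1+36\cdot2^{-n}\sup\sigma''$. Thus $\psi_s$ is convex and non-negative, with a Hessian bound independent of $s$.

On $U_n$ its gradient is a convex combination of $\nabla f_{n-1}$ and $\nabla f_n$. Hence $\partial_F\psi_s\ge0$ everywhere, and $\partial_F\psi_s\ge\frac14\partial_F\phi$ on $\{\phi\ge8s\}$. The required potential is $\sum_mc_m\psi_{1/m}$, where the $c_m>0$ are summable and small enough for convergence in $C^\infty_{\rm loc}$. □

## Appendix C. Proof of Proposition 4

Let $q_j$, $j\in\mathbb Z/n$, be the $n$-th roots of unity in cyclic order. Put $d_j=q_{j-1}-q_j$ and $P=\operatorname{conv}\{q_j\}$.

*Step 1: auxiliary potentials.* Define $G_j(x)=\{x\}$, except that $G_j(q_i)=\{q_i,d_i\}$ for $i\ne j$. This is a confining direction field.

Let $K$ be $0$-sustained for $G_j$. The direction $v=x$ never satisfies (6) when $h_K(p)>0$. So every positive value of $h_K$ is attained at some $q_i$ with $i\ne j$. Hence $K$ is the convex hull of $0$ and $\{q_i\mid i\in I\}$, for an index set $I$ not containing $j$.

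If $I\neq\emptyset$, choose $i\in I$ with $i-1\notin I$, and let $p=q_i+(1+\epsilon)q_{i-1}$. For small $\epsilon>0$, the only maximizer of $p$ on $K$ is $q_i$. Both $p\cdot q_i$ and $p\cdot d_i$ are positive, contradicting (6). Thus $K=\{0\}$, and Theorem 2 gives a smooth convex potential $\phi_j$ of $G_j$ with bounded Hessian.

Choose $\kappa\in(0,1)$ so that the sets $P\cap\{q_j\cdot x\ge\kappa\}$ are pairwise disjoint. Adding a multiple of $\theta(q_j\cdot x-\kappa)$ to $\phi_j$ preserves these properties of $\phi_j$. A large multiple gives

$$\phi_j(q_j)>c_j:=1+n\max\{\phi_j(x)\mid x\in P,\ q_j\cdot x\le\kappa\}.$$

*Step 2: the field.* Put $D_j=q_j+B_\delta$ and $P'=P+B_{2\delta}$. Take $\delta\in(0,1)$ so small that:

- the discs $D_j$ are pairwise disjoint, and so are the caps $C_j=P'\cap\{q_j\cdot x\ge\kappa\}$;
- $\phi_j>c_j$ on $D_j$, and $n\phi_j\le c_j-\frac12$ on $P'\setminus C_j$;
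- $\nabla\phi_j\cdot d_i>0$ on $D_i$ whenever $i\ne j$.

Let $0\le\beta\le1$ be smooth and supported in $B_\delta$, with $\beta(0)=1$. Define

$$F(x)=x+\sum_j\beta(x-q_j)(d_j-x).$$

This field is confining with $R=2$, and $\nabla\phi_j\cdot F>0$ outside $D_j\cup\{0\}$. Any $n-1$ points miss some disc, which proves the third assertion.

*Step 3: $n$ workers.* Place worker $j$ at $q_j$. Its update is $y_j=q_j-\gamma_td_j$. With $\lambda=\gamma_t/(1+\gamma_t)$ we have $q_j=(1-\lambda)y_j+\lambda q_{j-1}$. Iterating,

$$q_j=\sum_{m\ge0}(1-\lambda)\lambda^m\,y_{j-m}.$$

These coefficients define a circulant doubly stochastic matrix that returns every worker to its vertex. By Theorem 2, $F$ has no convex potential.

*Step 4: fewer than $n$ workers.* Since $F(x)=x$ outside the discs, the argument of Step 1 gives $K_0\subset P+B_\delta$. By Theorem 2, almost surely all workers eventually lie in $P'$.

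Put $U^j_t=\min\big(c_j,\sum_i\phi_j(Z^i_t)\big)$. When $U^j_t<c_j$, the workers lie in a fixed bounded set and none is in $D_j$. As in (8),

$$\mathbb E_tU^j_{t+1}\le U^j_t+C\gamma_t^2-\gamma_t\mathbf 1_{\{U^j_t<c_j\}}\sum_i\nabla\phi_j(Z^i_t)\cdot F(Z^i_t).$$

This inequality is trivial when $U^j_t=c_j$. By Theorem A1, almost surely $U^j_t$ converges and the subtracted terms are summable.

Suppose the limit lies in $(0,c_j)$. Then, for some $\epsilon>0$, at every large time some worker is in the compact set $\{\epsilon\le\phi_j\le c_j\}$. There $\nabla\phi_j\cdot F$ has a positive minimum, contradicting $\sum\gamma_t=\infty$. So each limit is $0$ or $c_j$.

At every large time some cap $C_j$ contains no worker, and then $U^j_t\le c_j-\frac12$. Therefore at least one of the limits is $0$, and all workers converge to $0$. □
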